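# Global Stabilization of Generating Network Flows in Multi-machine Power Systems by Field Excitation Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the first-principles power system model of Arghir and Dörfler, in which round-rotor machines without damper windings feed conductance loads through a connected network of dynamic, lossy lines. We hold the shaft torques constant and use only the field voltages, on which no bound is imposed. First, we prove that the system is controllable in arbitrarily short time, up to decaying loop currents, if and only if some shaft torque is nonzero. Second, we show that the linearization is stabilizable at every steady flow in which no machine is a motor. Third, we deduce that a static, discontinuous state feedback makes any such flow globally asymptotically and locally exponentially stable. No condition on damping, inertia, loading or the size of the losses is needed. When motors are allowed, the same holds for every angle configuration and almost every rotor current set-point. Finally, for strictly generating flows and under a damping condition, we give a smooth energy-based excitation law which achieves almost global stability.

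## I. Introduction

Two questions motivate this paper: which states of a power system can be reached when the turbines deliver constant torque, and which operating points can then be stabilized from every initial condition. We study both on the model of Arghir and Dörfler [1], which retains the rotor, stator, bus and line dynamics.

The main result of [1, Sec. V] drives all solutions to the set of steady flows whose angles are critical points of a network potential. It uses two inputs per machine: the field voltage holds the rotor current, and the shaft torque synchronizes the angles. It also assumes a lower bound on the damping, which a variant in [1] avoids by cancelling the electrical torque with the shaft torque. The authors note that their design calls for fast torque actuation, and they leave other angle configurations open.

One obstacle to going further lies in the electromagnetic dynamics. For a single machine on an infinite bus, almost global results hold under conditions on the parameters [2], [3]. For networks, [4] obtains local orbital stability through additional current injections. In [5], a battery, the exciter and the governor are combined to make one machine passive on a region of its state space. The almost global result of [6] includes line dynamics, but concerns inverters, whose voltage vector is fully actuated.

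A second obstacle is the presence of losses when excitation is the only input. Here the closest results use the reduced model with three states per machine and a static network. Ortega et al. [7] prove the existence of a stabilizing static feedback, with an estimate of its domain of attraction, under assumptions that include uniform inertia. Casagrande et al. [8] obtain global asymptotic stability by dynamic feedback, under conditions on the physical parameters. We know of no earlier global result for excitation control of the multi-machine electromagnetic model.

Our main result, Theorem 5.1, dispenses with both the torque actuation and the damping condition of [1], and stabilizes one prescribed flow instead of a critical set. It covers every flow with nonnegative electrical torques and almost every other flow. It is an existence theorem: the feedback uses the full state and the exact model, and far from the target it may demand large field currents of either sign. Proposition 5.2 complements it with a smooth law whose field currents track a positive, bounded profile. That law needs positive electrical torques and a damping condition.

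Several tools are borrowed. The controllability proof uses the saturation method of Jurdjevic and Kupka [9], and the passage to feedback follows Ancona and Bressan [10]. Lemma 4.2 is the weighted central path of monotone linear complementarity [11]. The error coordinates and the energy function in Proposition 5.2 adapt those of [1].

Sections II and III fix the notation and the model. Section IV describes the steady flows and establishes controllability and stabilizability. Section V constructs the two feedbacks, and Section VI concludes.

## II. Notation

We identify the $\alpha\beta$-plane with $\mathbb C$ and write $j$ for the imaginary unit. The conjugate transpose is $(\cdot)^{\mathsf H}$, and a star marks a set-point. The vector of ones is $\mathbf 1$, the $k$-th basis vector is $\mathsf e_k$, and $[x]=\operatorname{diag}(x)$. The product $x\circ y$, quotients of vectors, vector inequalities, $e^{j\theta}$, $\operatorname{Re}$ and $\operatorname{Im}$ are taken entrywise. The $n$-torus is $\mathbb T^n$.

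## III. Modelling

### A. Machine and network dynamics

Consider $n$ machines joined by $m$ lines, with incidence matrix $E\in\mathbb R^{n\times m}$. In complex notation the model of [1] reads

$$
\begin{aligned}
\dot\theta&=\omega, & M\dot\omega&=-D\omega-\tau_e+u_m,\\
\dot\lambda_r&=-R_ri_r+u_r, & \dot\lambda_s&=-R_si_s+v,\\
C\dot v&=-Gv-Ei_{\mathsf t}-i_s,\qquad & L_{\mathsf t}\tfrac{d}{dt}i_{\mathsf t}&=-R_{\mathsf t}i_{\mathsf t}+E^\top v .
\end{aligned}\tag{1}
$$

Here $\theta\in\mathbb T^n$ and $\omega\in\mathbb R^n$ are the rotor angles and speeds. The rotor fluxes and currents are $\lambda_r,i_r\in\mathbb R^n$, and the stator fluxes and currents are $\lambda_s,i_s\in\mathbb C^n$. The bus voltages are $v\in\mathbb C^n$ and the line currents are $i_{\mathsf t}\in\mathbb C^m$. With $\rho=L_mi_r$ and $\psi=\rho\circ e^{j\theta}$,

$$
\lambda_s=L_si_s+\psi,\qquad \lambda_r=L_ri_r+L_m\operatorname{Re}(e^{-j\theta}\circ i_s),\qquad \tau_e=-\operatorname{Im}(\bar\psi\circ i_s).
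$$

The following assumption stands throughout.

**Assumption 1.** The graph is connected. All parameter matrices other than $E$ are diagonal and positive definite, except that $D$ need only be positive semidefinite. Moreover $L_r':=L_r-L_m^2L_s^{-1}\succ0$. The shaft torque is a constant $u_m=T\in\mathbb R^n$, and the field voltage $u_r\in\mathbb R^n$ is unconstrained. □

### B. Combined system

Let $z=(\lambda_s,v,i_{\mathsf t})$. Since $\lambda_r=L_r'i_r+L_mL_s^{-1}\operatorname{Re}(e^{-j\theta}\circ\lambda_s)$, we may use $x=(\theta,\omega,z,\rho)$ as global coordinates on the state space $\mathcal X$. The invertible change of input

$$
u_r=R_ri_r+L_mL_s^{-1}\operatorname{Re}\big(e^{-j\theta}\circ(v-R_si_s-j\omega\circ\lambda_s)\big)+L_r'L_m^{-1}w\tag{2}
$$

turns (1) into

$$
\dot\theta=\omega,\qquad M\dot\omega=T-D\omega+L_s^{-1}(\rho\circ q),\qquad \dot z=A(z-J\psi),\qquad\dot\rho=w,\tag{3}
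$$

where $q=\operatorname{Im}(e^{-j\theta}\circ\lambda_s)$ and

$$
A=\begin{bmatrix}-R_sL_s^{-1}&I&0\\-C^{-1}L_s^{-1}&-C^{-1}G&-C^{-1}E\\0&L_{\mathsf t}^{-1}E^\top&-L_{\mathsf t}^{-1}R_{\mathsf t}\end{bmatrix},\qquad J=\begin{bmatrix}I\\0\\0\end{bmatrix}.
$$

For locally bounded $w$, solutions exist for all times, as one sees by bounding $\rho$, $z$ and $\omega$ in this order. With $Q=\operatorname{blkdiag}(L_s^{-1},C,L_{\mathsf t})$ and $K=\operatorname{blkdiag}(R_sL_s^{-2},G,R_{\mathsf t})$ we have

$$
\operatorname{Re}(z^{\mathsf H}QAz)=-z^{\mathsf H}Kz,\tag{4}
$$

so $A$ is Hurwitz.

### C. Loop currents

Machine $k$ drives the circuit along the vector

$$
b_k=-AJ\mathsf e_k=\big(a_k\mathsf e_k,\ (L_{s_k}C_k)^{-1}\mathsf e_k,\ 0\big),\qquad a_k=R_{s_k}/L_{s_k}.
$$

Let $\mathcal V_k$ be the complex span of the vectors $A^pb_k$, $p\ge0$. Since $A$ is invertible, $\mathcal V_k$ contains $A^{-1}b_k$. It therefore contains, in turn,

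$$
(\mathsf e_k,0,0),\qquad(0,\mathsf e_k,0),\qquad(0,0,L_{\mathsf t}^{-1}E^\top\mathsf e_k).\tag{5}
$$

It follows that $\mathcal V:=\sum_k\mathcal V_k=\mathbb C^n\times\mathbb C^n\times\mathcal W$, where $\mathcal W$ is the smallest $L_{\mathsf t}^{-1}R_{\mathsf t}$-invariant subspace containing the range of $L_{\mathsf t}^{-1}E^\top$.

In the inner product defined by $L_{\mathsf t}$, the matrix $L_{\mathsf t}^{-1}R_{\mathsf t}$ is self-adjoint and $\mathcal W^\perp\subset\ker E$. Hence the component $i_c$ of $i_{\mathsf t}$ in $\mathcal W^\perp$ obeys $L_{\mathsf t}\frac{d}{dt}i_c=-R_{\mathsf t}i_c$ and enters no other equation. This *loop current* decays whatever the inputs are, and it is absent in a radial network. We write $\mathcal X_0=\{x\in\mathcal X:i_c=0\}$.

## IV. Problem Formulation

### A. Steady flows

The transfer matrix from $\psi$ to $-i_s$ is

$$
F(s)=L_s^{-1}\big(I+J^\top(sI-A)^{-1}AJ\big).
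$$

The complex power balance of the circuit gives it the following sign.

**Lemma 4.1 (Sign of the circuit response).** If $\operatorname{Re}s\ge0$, $\operatorname{Im}s>0$ and $\psi\in\mathbb C^n\setminus\{0\}$, then $\operatorname{Im}\big(\psi^{\mathsf H}F(s)\psi\big)>0$.

*Proof of Lemma 4.1:* The amplitudes of the forced response to $\psi e^{st}$ satisfy

$$
s\psi=v-(R_s+sL_s)i_s,\quad -i_s=(G+sC)v+Ei_{\mathsf t},\quad E^\top v=(R_{\mathsf t}+sL_{\mathsf t})i_{\mathsf t}.
$$

Thus $\bar s\,\psi^{\mathsf H}F(s)\psi=P_R+sP_C+\bar sP_L$, where

$$
P_R=i_s^{\mathsf H}R_si_s+v^{\mathsf H}Gv+i_{\mathsf t}^{\mathsf H}R_{\mathsf t}i_{\mathsf t},\quad P_C=v^{\mathsf H}Cv,\quad P_L=i_s^{\mathsf H}L_si_s+i_{\mathsf t}^{\mathsf H}L_{\mathsf t}i_{\mathsf t}.
$$

The imaginary part in question equals $|s|^{-2}(\operatorname{Im}s)(P_R+2P_C\operatorname{Re}s)$. Finally, $P_R>0$ because $s\psi\ne0$. ∎

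In steady state at a frequency $\omega_0>0$ we have $z=\Pi\psi$ and $\tau_e=\rho\circ\mathcal K(\theta)\rho$, where

$$
\Pi=-(j\omega_0I-A)^{-1}AJ,\qquad \mathcal K(\theta)=\operatorname{Im}\big([e^{-j\theta}]F(j\omega_0)[e^{j\theta}]\big).
$$

By Lemma 4.1, the real matrix $\mathcal K(\theta)$ has a positive definite symmetric part for every $\theta$. This lets the field currents assign any positive steady torque, at any angle configuration.

**Lemma 4.2 (Torque assignment).** For each $\theta\in\mathbb T^n$ and $p\in\mathbb R^n_{>0}$, the equation $\rho\circ\mathcal K(\theta)\rho=p$ has a unique solution $\rho=\varrho(\theta,p)$ in $\mathbb R^n_{>0}$. The map $\varrho$ is smooth and invariant under $\theta\mapsto\theta+\varphi\mathbf 1$.

*Proof of Lemma 4.2:* Two positive solutions $\rho,\rho'$ satisfy

$$
(\rho-\rho')^\top\mathcal K(\rho-\rho')=-\sum_k\frac{p_k(\rho_k-\rho_k')^2}{\rho_k\rho_k'}\le0,
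$$

so they coincide.

For existence, put $\mathcal K_t=(1-t)I+t\mathcal K$ and consider the set of $t\in[0,1]$ for which $\mathcal K_t\rho-p/\rho=0$ has a positive solution. It contains $0$. It is open, because the Jacobian $\mathcal K_t+[p/\rho^2]$ has a positive definite symmetric part. It is closed, because $\rho^\top\mathcal K_t\rho=\mathbf 1^\top p$ bounds the solutions uniformly, and a limit of solutions satisfies $\rho\circ\mathcal K_t\rho=p$ and so has no zero entry. Hence it contains $1$.

The implicit function theorem gives smoothness, and the invariance is inherited from $\mathcal K$. ∎

A *set-point* consists of $\omega_0>0$, $\theta^*\in\mathbb T^n$ and $i_r^*\in\mathbb R^n_{>0}$. Put $\rho^*=L_mi_r^*$ and $\psi^*=\rho^*\circ e^{j\theta^*}$. The associated *flow*, as defined in [1], is the closed curve

$$
\Gamma^*=\big\{(\theta^*+\varphi\mathbf 1,\ \omega_0\mathbf 1,\ e^{j\varphi}\Pi\psi^*,\ \rho^*):\varphi\in\mathbb R\big\}\subset\mathcal X_0 .
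$$

It is a trajectory of (3) exactly when $w=0$ and

$$
T=D\omega_0\mathbf 1+\tau^*,\qquad\tau^*=\rho^*\circ\mathcal K(\theta^*)\rho^*.\tag{6}
$$

Whenever a set-point is given, $T$ is taken from (6). Then $T\neq0$, since $\mathbf 1^\top\tau^*>0$. We call the flow *generating* if $\tau^*\ge0$, and *strictly generating* if $\tau^*>0$.

System (3) is invariant under the rotations $(\theta,z)\mapsto(\theta+\varphi\mathbf 1,e^{j\varphi}z)$. It therefore induces a *reduced system* with state

$$
\xi=(\theta_2-\theta_1,\dots,\theta_n-\theta_1,\ \omega,\ e^{-j\theta_1}z,\ \rho)\in\mathcal X_r=\mathbb T^{n-1}\times\mathbb R^n\times\mathbb C^{2n+m}\times\mathbb R^n .
$$

The flow $\Gamma^*$ is the preimage of a single equilibrium $\xi^*$.

### B. Controllability analysis

A field winding acts along only one axis of its machine. However, two opposite field pulses separated by a short pause produce, in the limit, a pure torque impulse of either sign. The next result rests on this effect.

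**Proposition 4.3 (Controllability by excitation).** Suppose $T\ne0$. For all $x,x'\in\mathcal X_0$ and $h>0$, some piecewise constant $w$ steers (3) from $x$ to $x'$ in time at most $h$. If $T=0$, the system is not controllable on $\mathcal X_0$.

*Proof of Proposition 4.3:* If $T=0$, the set where $\theta=0$, $\omega=0$ and $z$ is real is invariant under every input. Assume from now on that $T\ne0$.

In Steps 1 to 5 we treat $\rho$ as a piecewise constant input and lift the angles to $\mathbb R^n$. The state $y=(\theta,\omega,z)\in\mathbb R^n\times\mathbb R^n\times\mathcal V$ obeys $\dot y=f(y)+\sum_k\rho_kg_k(y)$, where

$$
f=\big(\omega,\ M^{-1}(T-D\omega),\ Az\big),\qquad g_k=\big(0,\ \mu_kq_k\mathsf e_k,\ e^{j\theta_k}b_k\big),\qquad\mu_k=(M_kL_{s_k})^{-1}.
$$

To *drift* means to apply $\rho=0$. The mechanical and electrical variables then evolve independently.

Let $\mathcal R_t(y)$ be the closure of the set reachable from $y$ in time at most $t$. By continuous dependence on initial data, $y'\in\mathcal R_t(y)$ implies $\mathcal R_{t'}(y')\subset\mathcal R_{t+t'}(y)$. Write $y\rightsquigarrow y'$ if $y'\in\mathcal R_t(y)$ for all $t>0$. This relation is transitive, and

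$$
y_i\in\mathcal R_{t_i}(y),\quad t_i\to0,\quad y_i\to y'\qquad\Longrightarrow\qquad y\rightsquigarrow y'.\tag{7}
$$

**Step 1:** (Field pulses) The field $g_k$ depends only on $\theta_k$ and $q_k$, and both are constant along $g_k$. Its flow is therefore $\Phi^\sigma(y)=y+\sigma g_k(y)$. Apply $\rho=(\sigma/\epsilon)\mathsf e_k$ for a time $\epsilon$. After rescaling time, this is the time-one flow of $\epsilon f+\sigma g_k$. Letting $\epsilon\to0$ gives $y\rightsquigarrow\Phi^\sigma(y)$ for every $\sigma\in\mathbb R$.

**Step 2:** (Speeds) A pulse $\sigma$, a drift of duration $t$ and a pulse $-\sigma$ compose to the time-$t$ flow of

$$
f^\sigma(y)=f(y_\sigma)-\sigma\,\frac{\partial g_k}{\partial y}(y_\sigma)f(y_\sigma),\qquad y_\sigma=\Phi^\sigma(y).
$$

Write $d_k=\operatorname{Re}(e^{-j\theta_k}\lambda_{s_k})$, and let $\mathcal L_f$ denote the derivative along $f$. Then

$$
\frac{\partial g_k}{\partial y}f=\big(0,\ \mu_k(\mathcal L_fq_k)\mathsf e_k,\ j\omega_ke^{j\theta_k}b_k\big),\qquad \mathcal L_fq_k=-\omega_kd_k-a_kq_k+\operatorname{Im}(e^{-j\theta_k}v_k).\tag{8}
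$$

The pulse replaces $\omega_k$ by $\omega_k+\sigma\mu_kq_k$ and $d_k$ by $d_k+\sigma a_k$. It preserves $\theta_k$, $q_k$ and $\operatorname{Im}(e^{-j\theta_k}v_k)$. As $f$ is affine, $f^\sigma$ is a cubic polynomial in $\sigma$, with leading coefficient

$$
X_k=\big(0,\ a_k\mu_k^2q_k\mathsf e_k,\ 0\big).
$$

Take $t=c/|\sigma|^3$ with $c>0$, and let $\sigma\to\pm\infty$. Then $f^\sigma/|\sigma|^3\to\pm X_k$ in $C^1$ on compact sets, so (7) gives $y\rightsquigarrow y\pm cX_k(y)$. Thus, wherever $q_k\ne0$, we can reset $\omega_k$ arbitrarily and leave all other variables unchanged.

**Step 3:** (Angles and fluxes) Suppose $q_k\ne0$. Reset $\omega_k$ to $\varphi/\epsilon$ and drift for a time $\epsilon$. This changes $\theta_k$ by $\varphi+O(\epsilon)$, and all variables other than $\theta_k,\omega_k$ by $O(\epsilon)$. If $q_k\neq0$ at the angle $\theta_k+\varphi$, we can then reset $\omega_k$ again. Since $\lambda_{s_k}\ne0$, only a discrete set of values $\varphi$ is excluded, and (7) recovers these as well. So $(\theta_k,\omega_k)$ can be reset arbitrarily.

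Next let $c\in\mathbb C$ satisfy $\operatorname{Im}(\bar c\lambda_{s_k})\ne0$. Turn the rotor to the angle $\arg c$, where $q_k\ne0$, and apply the pulse $\sigma=|c|$. This adds $cb_k$ to $z$ and preserves $q_k$, so $(\theta_k,\omega_k)$ can be reset once more. Such numbers $c$ are dense in $\mathbb C$. Hence every $y$ with $q_k\ne0$ has the following property:

> $(\mathrm P_k)$ We have $y\rightsquigarrow y'$ whenever $y'$ is obtained from $y$ by changing $\theta_k,\omega_k$ and adding an element of $\mathbb Cb_k$ to $z$.

By (7), property $(\mathrm P_k)$ also holds at $y$ if

$$
\text{there are } y_i\in\mathcal R_{t_i}(y)\text{ with } t_i\to0,\ y_i\to y\text{ and }q_k(y_i)\ne0.\tag{9}
$$

Call machine $k$ *free* if $(\mathrm P_k)$ holds at every $y$.

**Step 4:** (A first free machine) Choose $k$ with $T_k\ne0$. From any $y$, an arbitrarily short drift makes $\omega_k\ne0$. Suppose that $q_k=0$ at the resulting point. By (8), a pulse $\sigma$ then changes $\mathcal L_fq_k$ by $-\sigma a_k\omega_k$. An arbitrarily small pulse thus makes $\mathcal L_fq_k\ne0$, and a further short drift makes $q_k\ne0$. This proves (9), so machine $k$ is free.

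**Step 5:** (Propagation through the network) Let $\mathcal S\subset\mathcal V$ be a complex subspace such that $y\rightsquigarrow y+(0,0,\zeta)$ for all $y$ and all $\zeta\in\mathcal S$. Add $\zeta/\epsilon$ to $z$, drift for a time $\epsilon$, and subtract $\zeta/\epsilon$. The mechanical variables change by $O(\epsilon)$, and $z$ becomes

$$
e^{\epsilon A}z+\epsilon^{-1}(e^{\epsilon A}-I)\zeta\ \longrightarrow\ z+A\zeta .
$$

Hence $\mathcal S+A\mathcal S$ has the same property. If machine $l$ is free, we can therefore add any element of $\mathcal V_l$ to $z$.

By (5), $\mathcal V_l$ contains $A^2(0,0,L_{\mathsf t}^{-1}E^\top\mathsf e_l)$. The first block of this vector is $-C^{-1}EL_{\mathsf t}^{-1}E^\top\mathsf e_l$, whose $k$-th entry is nonzero for every neighbour $k$ of $l$. Adding a suitable, arbitrarily small complex multiple makes $q_k\ne0$. By (9), every neighbour of a free machine is free.

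The graph is connected, so all machines are free. Consequently $y\rightsquigarrow y'$ for all $y,y'$.

**Step 6:** (Exact steering) A piecewise constant $\rho(\cdot)$ is a uniformly bounded $L^1$-limit of continuous, piecewise linear functions with any prescribed end values. Thus the states of (3) reachable from any point of $\mathcal X_0$ in time at most $h/2$, with piecewise constant $w$, are dense in $\mathcal X_0$.

Consider the Lie algebra generated by $f+\sum_k\rho_kg_k$ and the fields $\partial/\partial\rho_k$. On the open set where all $q_k\ne0$, take its span over the smooth functions. This span is closed under brackets and has the same pointwise values as the Lie algebra. It contains, successively:

- $g_k$, by bracketing with $\partial/\partial\rho_k$, and hence $f$;
- $X_k=\frac16\operatorname{ad}_{g_k}^3f$, and hence $\partial/\partial\omega_k$;
- $\partial/\partial\theta_k$, by bracketing $\partial/\partial\omega_k$ with $f$;
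- the field $e^{j\theta_k}b_k$ in the $z$-direction and its $\theta_k$-derivative, and hence the constant fields $b_k$ and $jb_k$;
- all $A^pb_k$ and $jA^pb_k$, by repeated bracketing with $f$.

The Lie algebra therefore has full rank on this open set. Every point of $\mathcal X_0$ can be steered into the set, so the rank is full on all of $\mathcal X_0$ by Theorem A.1(a) in the Appendix.

By Theorem A.1(b) in reversed time, the points that can be steered to $x'$ in time at most $h/2$ include a nonempty open set. By density, this set can be reached from $x$ in time at most $h/2$. ∎

### C. Stabilizability of a flow

The inputs above are large, so Proposition 4.3 does not yield Lyapunov stability. For this we turn to the linearization. The idea is to vary the field amplitude in quadrature with the rotor angle. This cancels one of the two sidebands around $\omega_0$, and Lemma 4.1 fixes the sign of the other.

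**Proposition 4.4 (Stabilizability).** The linearization of the reduced system at $\xi^*$ is stabilizable

(i) for every generating flow;

(ii) for any fixed $\omega_0$ and $\theta^*$, and all $i_r^*$ outside a relatively closed subset of $\mathbb R^n_{>0}$ of measure zero.

*Proof of Proposition 4.4:*

**Step 1:** (Rank test) Introduce coordinates in a rotating frame by

$$
\theta=\theta^*+\omega_0t\mathbf 1+\delta,\qquad\rho=\rho^*\circ(\mathbf 1+\ell),\qquad z=e^{j\omega_0t}(\Pi\psi^*+\zeta).
$$

The dynamics remain autonomous, and the map to $\xi$ is a submersion which carries trajectories to trajectories. It therefore suffices to prove stabilizability in these coordinates.

Let $\Psi=[\psi^*]$, and define $\kappa\in\mathbb R^n$ by $\bar\Psi F(j\omega_0)\psi^*=\kappa+j\tau^*$. Using $\tau_e=-\operatorname{Im}(\bar\psi\circ i_s)$, we obtain the linearization

$$
\begin{aligned}
M\ddot\delta+D\dot\delta&=[\kappa]\delta-[\tau^*]\ell-\operatorname{Im}\Big(\bar\Psi L_s^{-1}\big(\Psi(\ell+j\delta)-J^\top\zeta\big)\Big),\\
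\dot\zeta&=(A-j\omega_0I)\zeta-AJ\Psi(\ell+j\delta),\\
\dot\ell&=w/\rho^* .
\end{aligned}
$$

We apply the Hautus test [12] at a point $s$ with $\operatorname{Re}s\ge0$. The system is real, so we may assume $\operatorname{Im}s\ge0$.

Complexify, treating $\zeta$ and $\bar\zeta$ as independent variables. Eliminate $\dot\delta$, $w$, $\zeta$ and $\bar\zeta$ from the Hautus matrix, using that $(s\pm j\omega_0)I-A$ is invertible. The test becomes $\operatorname{rank}\begin{bmatrix}N(s)&B(s)\end{bmatrix}=n$, where the coefficients of $\delta$ and $\ell$ are

$$
N(s)=Ms^2+Ds-[\kappa]+\tfrac12(F_++F_-),\qquad B(s)=[\tau^*]+\tfrac1{2j}(F_+-F_-),
$$

with $F_+=\bar\Psi F(s+j\omega_0)\Psi$ and $F_-=\Psi F(s-j\omega_0)\bar\Psi$.

**Step 2:** (Generating flows) The term $F_-$ cancels in

$$
N(s)+jB(s)=Ms^2+Ds-[\kappa]+j[\tau^*]+F_+ .
$$

For $\eta\in\mathbb C^n\setminus\{0\}$ this gives

$$
\operatorname{Im}\big(\eta^{\mathsf H}(N+jB)\eta\big)=(\operatorname{Im}s)\,\eta^{\mathsf H}\big(2(\operatorname{Re}s)M+D\big)\eta+\eta^{\mathsf H}[\tau^*]\eta+\operatorname{Im}\big((\Psi\eta)^{\mathsf H}F(s+j\omega_0)\Psi\eta\big).
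$$

If $\tau^*\ge0$, the first two terms are nonnegative. The third is positive by Lemma 4.1. Hence $N+jB$ is invertible, which proves (i).

**Step 3:** (Almost all flows) Fix $\omega_0$ and $\theta^*$. We have $B(0)=[\tau^*]+[\rho^*]\mathcal K(\theta^*)[\rho^*]$, so $\det B(0)$ is a homogeneous polynomial in $\rho^*$. It is nonzero at $\rho^*=\varrho(\theta^*,\mathbf 1)$, where $B(0)$ has a positive definite symmetric part. It is therefore nonzero on almost every ray $\{c\rho^*:c>0\}$.

Along such a ray the two matrices take the form $c^2B(s)$ and $Ms^2+Ds+c^2N_1(s)$, with $B$ and $N_1$ independent of $c$. The test can fail only at the finitely many zeros $s_i$ of the rational function $\det B$ in the closed right half-plane. Each $s_i$ is nonzero, so $Ms_i^2+Ds_i$ is invertible. Thus $\det(Ms_i^2+Ds_i+c^2N_1(s_i))$ is a nonzero polynomial in $c$, and the test fails for at most finitely many $c$.

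Stabilizability is an open property, so the set of $\rho^*$ where the test fails is relatively closed. Integration in polar coordinates shows that it has measure zero. ∎

## V. Control Design

We now state the control problem. Closed-loop solutions are understood in the sense of Carathéodory: they are locally absolutely continuous and satisfy the equations almost everywhere.

**Problem 1 (Excitation-only stabilization problem, *ESP*).** Given a set-point, fix the shaft torque at the constant value (6). Find a static, locally bounded feedback $u_r(x)$ for (1) such that solutions exist from every initial state, all maximal solutions are defined for all $t\geq0$ and converge to $\Gamma^*$, and $\Gamma^*$ is locally exponentially stable.

### A. The global control strategy

**Theorem 5.1 (Solvability of *ESP*).** Under Assumption 1, the *ESP* is solvable

(i) for every generating flow;

(ii) for any fixed $\omega_0>0$ and $\theta^*\in\mathbb T^n$, and all $i_r^*$ outside a relatively closed subset of $\mathbb R^n_{>0}$ of measure zero.

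The feedback can be chosen smooth near $\Gamma^*$, with convergence uniform over compact sets of initial states.

*Proof of Theorem 5.1:* By (2), it suffices to design $w$ as a function of $\xi\in\mathcal X_r$. We follow the patching idea of [10] and give the details for our setting.

**Step 1:** (Local feedback) Proposition 4.4 provides a feedback $w_0(\xi)$, linear in a chart around $\xi^*$, which stabilizes the linearization. Let $V$ be a corresponding quadratic Lyapunov function. Choose a small sublevel set $\Omega_0=\{V<c_0\}$ on whose compact closure $\dot V\le-c_1V$ for some $c_1>0$.

Every state can be steered into $\Omega_0$ by a piecewise constant input. Indeed, $T\ne0$, so Proposition 4.3 steers its $\mathcal X_0$-component to $\Gamma^*$. After that we apply $w=0$ while the loop current decays.

**Step 2:** (A cover by tubes) Let $\phi_w^t$ be the flow of the reduced system for a constant input $w$, and let $\mathbb B(\xi,r)$ be an open ball in the flat metric. For $t,r>0$, define a *tube* and its *cap* by

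$$
\Omega=\bigcup_{0\le\sigma\le t}\phi_w^\sigma\big(\mathbb B(\xi,r(1+\sigma))\big),\qquad \operatorname{cap}\Omega=\phi_w^t\big(\overline{\mathbb B}(\xi,r(1+t))\big).
$$

The tube is open and contains $\xi$. Its closure lies in the corresponding union over closed balls, which is compact. Since the radius increases strictly, we have:

(a) each point of $\overline\Omega\setminus\operatorname{cap}\Omega$ is carried into $\Omega$ by $\phi_w^\epsilon$, for all small $\epsilon>0$;

(b) from each point of $\Omega$, the flow reaches the cap within time $t$ without leaving $\Omega$.

Given any state, take an input from Step 1 and go through its constant arcs from last to first. Surround the last arc by a tube so thin that its cap lies in $\Omega_0$. Surround each earlier arc by a tube whose cap lies in the tube just built. This yields a finite chain of tubes whose union contains the given state.

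Countably many chains cover $\mathcal X_r$. Listing them one after another gives tubes $\Omega_1,\Omega_2,\dots$, with inputs $w_i$ and durations $t_i$, such that

$$
\operatorname{cap}\Omega_i\subset\mathcal U_{i-1},\qquad \mathcal U_i:=\Omega_0\cup\dots\cup\Omega_i .
$$

Define $w=w_0(\xi)$ on $\Omega_0$ and $w=w_i$ on $\Omega_i\setminus\mathcal U_{i-1}$. Every compact set lies in some $\mathcal U_i$, so this feedback is locally bounded.

**Step 3:** (Local existence) Given $\xi$, let $i$ be the least index with $\xi\in\overline\Omega_i$. If $i=0$, the trajectory under $w_0$ lies in $\Omega_0$ for all positive times and is a solution. If $i\ge1$, then $\xi\notin\overline{\mathcal U}_{i-1}$. By (a), $\phi_{w_i}^\epsilon(\xi)\in\Omega_i\setminus\mathcal U_{i-1}$ for small $\epsilon>0$, which again gives a solution.

**Step 4:** (Convergence) We claim that every solution starting in $\mathcal U_i$ stays there, and lies in $\Omega_0$ at all times after $t_1+\dots+t_i$ at which it is defined. For $i=0$ this follows from the decrease of $V$.

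Assume the claim for $i-1$, and let a solution start in $\Omega_i\setminus\mathcal U_{i-1}$. While it remains in this set it follows $\phi_{w_i}$, which by (b) cannot last longer than $t_i$. If it leaves, let $t'\le t_i$ be the infimum of the times at which it is outside. By (b), the state at $t'$ still lies in the open set $\Omega_i$. The solution must therefore visit $\mathcal U_{i-1}$ at $t'$ or arbitrarily soon afterwards. By induction it lies in $\mathcal U_{i-1}$ for all $t>t'$, and the claim follows.

Each solution thus stays in a compact set, on which the closed-loop field is bounded. Together with Step 3, this shows that maximal solutions exist for all $t\ge0$. They enter $\Omega_0$ within a time that is uniform over compact sets of initial states, and then converge exponentially. ∎

**Remark 1 (Discontinuity).** For $n\ge2$ the space $\mathcal X_r$ is not contractible, so no locally Lipschitz feedback makes $\xi^*$ globally asymptotically stable [12]. □

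**Remark 2 (The remaining set-points).** Any set-point not covered by Theorem 5.1 has a motoring machine. For such a flow, Proposition 4.3 still gives, from every initial state, an input under which the solution converges to $\Gamma^*$. In particular, this holds for every flow in the critical set targeted in [1]. We do not claim Lyapunov stability at the exceptional set-points. □

### B. A smooth energy-based feedback

In [1], a gradient is imposed on the torque balance through the shaft. Lemma 4.2 allows the field windings to impose one instead.

Let the flow be strictly generating, and choose $\epsilon>0$ with $(n-1)\epsilon<\min_k\tau_k^*$. Define

$$
U(\theta)=\epsilon\sum_{k=2}^n(1-\cos\vartheta_k),\qquad\vartheta_k=(\theta_k-\theta_1)-(\theta_k^*-\theta_1^*).
$$

Then $p(\theta)=\tau^*+\nabla U(\theta)$ is positive, so we may set

$$
\hat\rho(\theta)=\varrho(\theta,p(\theta)),\qquad\hat\psi(\theta)=\hat\rho(\theta)\circ e^{j\theta}.
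$$

By uniqueness, $\hat\rho=\rho^*$ on $\Gamma^*$. The positive constants

$$
\alpha=\max_{\theta,k}\frac{\hat\rho_k(\theta)}{\sqrt{R_{s_k}}},\qquad\beta=\max_\theta\Big\|K^{-1/2}Q\,\Pi\,\frac{\partial\hat\psi}{\partial\theta}\Big\|
$$

depend on neither $M$ nor $D$.

**Proposition 5.2 (Smooth almost global stabilization).** Suppose that $\tau^*>0$ and $D\succ\alpha\beta I$. Let $\gamma>0$, and apply the constant torque (6) together with the field voltage (2), where

$$
w=\frac{\partial\hat\rho}{\partial\theta}\,\omega-\gamma\big(\rho-\hat\rho(\theta)\big).\tag{10}
$$

Then every solution is bounded and $\omega\to\omega_0\mathbf 1$. The flow $\Gamma^*$ is locally exponentially stable and attracts all initial states outside a set of measure zero.

*Proof of Proposition 5.2:*

**Step 1:** (Error dynamics) Put $\tilde\omega=\omega-\omega_0\mathbf 1$, $\tilde\rho=\rho-\hat\rho$, $\tilde z=z-\Pi\hat\psi$ and $\tilde q=\operatorname{Im}(e^{-j\theta}\circ J^\top\tilde z)$. Rotational invariance gives $\frac{\partial\hat\psi}{\partial\theta}\mathbf 1=j\hat\psi$ and $\mathbf 1^\top\nabla U=0$. Using also $j\omega_0\Pi=A(\Pi-J)$ and $\mathcal K\hat\rho=p/\hat\rho$, we obtain

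$$
\begin{aligned}
\dot{\tilde\rho}&=-\gamma\tilde\rho,\\
M\dot{\tilde\omega}&=-D\tilde\omega-\nabla U+\hat\rho\circ L_s^{-1}\tilde q+\tilde\rho\circ(L_s^{-1}\tilde q-p/\hat\rho),\\
\dot{\tilde z}&=A\tilde z-\Pi\frac{\partial\hat\psi}{\partial\theta}\tilde\omega-AJ(\tilde\rho\circ e^{j\theta}).
\end{aligned}\tag{11}
$$

Thus $\rho$ is bounded. By (3), so is $z$, since $A$ is Hurwitz, and then so is $\omega$, since $D\succ0$.

**Step 2:** (Convergence) Consider the energy function

$$
\tilde H=\tfrac12\tilde\omega^\top M\tilde\omega+U(\theta)+\frac{\alpha}{2\beta}\tilde z^{\mathsf H}Q\tilde z .
$$

On the invariant set $\tilde\rho=0$, equations (4) and (11) give

$$
\dot{\tilde H}\le-(\min_kD_k)|\tilde\omega|^2+2\alpha|\tilde\omega|\,|K^{1/2}\tilde z|-\frac\alpha\beta|K^{1/2}\tilde z|^2\le-c\big(|\tilde\omega|^2+|\tilde z|^2\big)\tag{12}
$$

for some $c>0$, because $\min_kD_k>\alpha\beta$.

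Along an arbitrary solution, (12) holds up to a term $O(e^{-\gamma t})$. Hence $\tilde\omega$ and $\tilde z$ are square integrable. The solution is bounded and the vector field is smooth, so Barbalat's lemma yields first $(\tilde\omega,\tilde z)\to0$ and then $\dot{\tilde\omega}\to0$. By (11), $\nabla U\to0$. The reduced state therefore converges to one of the $2^{n-1}$ equilibria given by $\vartheta\in\{0,\pi\}^{n-1}$ and $(\tilde\omega,\tilde z,\tilde\rho)=0$.

**Step 3:** (Classification of equilibria) Linearize the reduced system at one of these points. The $\tilde\rho$-block has the eigenvalue $-\gamma$, so it remains to study $\tilde\rho=0$. There the gradient of $\tilde H$ vanishes at the equilibrium. Comparing second-order terms shows that the quadratic part $\tilde H_2$ of $\tilde H$ satisfies the final bound in (12) along the linearization.

A constant or periodic solution of the linearization must therefore have $\tilde\omega=0$ and $\tilde z=0$. The speed equation then forces its angle component to vanish, since the Hessian of $U$ in $\vartheta$ is $\operatorname{diag}(\pm\epsilon)$. Hence the equilibrium is hyperbolic.

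At $\vartheta=0$, the form $\tilde H_2$ is positive definite and nonincreasing, so the linearization is Hurwitz. At any other equilibrium $\tilde H_2$ takes negative values, and a solution starting at such a value cannot tend to zero. There is then an eigenvalue with positive real part, so the stable manifold has measure zero. ∎

**Remark 3 (Implementation).** Law (10) uses the angles and speeds of all machines, but only local electrical measurements. The vector $L_mi_r$ tracks the positive, bounded profile $\hat\rho(\theta)$ at rate $\gamma$. A proportional governor, if present, adds to $D$ and leaves $\alpha\beta$ unchanged. □

## VI. Conclusions

For the model of [1], global stabilization of a generating flow requires neither torque actuation nor mechanical damping. Field pulses make the system controllable up to loop currents, and the sign of the circuit response excludes uncontrollable modes in the closed right half-plane. Together these facts give a static excitation feedback for every generating flow and almost every other flow. For strictly generating flows with enough damping, a smooth feedback achieves almost global stability.

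Both designs are centralized and rely on the exact model. Bounds on the field voltage, damper windings, and a smooth almost global law without the damping condition remain open.

## Appendix

### A. Elements of geometric control

Let $\mathcal F$ be a family of complete real-analytic vector fields on a real-analytic manifold. A *trajectory* is a finite concatenation of forward integral curves of members of $\mathcal F$. The *rank* at $x$ is the dimension of the space of values at $x$ of the Lie algebra generated by $\mathcal F$.

**Theorem A.1 (see [13, Chs. 2 and 3]).**

(a) (Hermann–Nagano) The rank is constant along every trajectory.

(b) (Krener) Suppose that the rank equals the dimension of the manifold at every point. Then, for every $x$ and $h>0$, the set reachable from $x$ in time at most $h$ has nonempty interior.
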